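# A frugal resolvent splitting over infinite rooted trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-structured resolvent splitting of Xue and Zhang solves $0\in\sum_iA_iu$ over every finite rooted tree, for all edge weights. We ask what the same iteration computes when the tree is infinite. Each iterate still needs only finitely many resolvents, but the problem being solved now depends on the tree. It is determined by a number $\gamma\in[0,\infty]$, which compares the number of returns of a random walk to the root with the square root of time. For countable families with small tails, the averaged iterates converge in norm to the resolvent $(I+\gamma\sum_iA_i)^{-1}$ of the starting point when $\gamma$ is finite. The inclusion itself is solved, for all such families with a strongly monotone term, exactly when $\gamma=\infty$. On suitable trees no assumption of small tails is needed. This gives constant-stepsize methods for zeros and resolvents of countable sums, and for countable convex sums without any constraint qualification. Finally, attaching one infinite ray of virtual nodes to a finite tree upgrades weak convergence to norm convergence to the nearest solution.

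## 1. Introduction

### 1.1 Frugal splitting for countable sums

Let $(A_i)_{i\in V}$ be maximally monotone operators on a real Hilbert space $\mathcal H$, and consider the problem

$$\text{find } u\in\mathcal H \text{ such that } 0\in\sum_{i\in V}A_iu. \tag{1.1}$$

For finite $V$, there is an extensive theory of methods that evaluate each resolvent once per iteration [2–6]. Xue and Zhang [1] place the operators on the nodes of a rooted tree, with one weight and one stored vector per edge. Their pure resolvent scheme converges weakly to a solution whatever the tree and the weights [1, Sect. 5.2].

In that scheme, information travels toward the root by only one level per iteration. It can therefore be executed, without truncation, on an infinite tree. This raises a question that does not seem to have been asked:

> *Which problem does the splitting solve when the rooted tree is infinite?*

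The methods we know for infinite families either seek a point common to all members [7, 8], or use random sampling with vanishing stepsizes [9]. Table 1 gives a comparison.

**Table 1.** Related methods.

| scheme | family | target | stepsizes |
|---|---|---|---|
| frugal and graph splittings [1–6] | finite | zero of the sum | constant |
| [10, 11] | finite | resolvent of the sum | constant |
| [7, 8] | countable | common zero; projection onto an intersection | non-vanishing |
| stochastic proximal point [9] | random | zero of the mean | vanishing |
| this work | countable | zero or resolvent of the sum | constant |

### 1.2 Contributions

Consider the random walk that leaves a node along an edge with probability proportional to its weight. Start it at the root, and let $\mathcal R_n$ be its expected number of visits to the root up to time $2n$. With $S_0$ the total weight at the root, put

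$$\gamma=\frac{\sqrt\pi}{2S_0}\,\lim_{n\to\infty}\frac{\mathcal R_n}{\sqrt n}\in[0,\infty]. \tag{1.2}$$

Our results are as follows.

- **Arbitrary trees** (Theorem 3.7). For families with small tails, the averaged iterates started at $x$ converge in norm to $(I+\gamma\sum_iA_i)^{-1}x$ if $\gamma<\infty$. The condition $\gamma=\infty$ is necessary and sufficient for solving all such problems (1.1) with a strongly monotone term. Recurrence of the walk is not enough, and equal weights fail on every infinite tree.
- **Arbitrary operators** (Theorem 3.8). If the total weight is finite, the iterates converge weakly to a zero of the sum. On balanced trees, such as the path with equal weights, they converge in norm to the resolvent at the rate $O(k^{-1/4})$.
- **No qualification condition** (Theorem 4.1). For every proper countable sum of nonnegative closed convex functions, one fixed tree yields its minimizers as cluster points, and another yields its proximal point.
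- **Norm convergence for finite sums** (Theorem 4.2). A virtual ray with weights $1,\frac12,\frac13,\dots$ makes the unmodified scheme converge in norm to the solution nearest to $x$. On finite trees, norm convergence can fail already with two nodes [12].

The analysis borrows three ideas.

(i) *Waves.* Reading an iteration of this kind as wave propagation comes from wave digital filters [16]. Recursion (2.7) below is Richards' formula for transmission lines [17]. Propagation fronts of consensus ADMM on finite trees are computed for quadratic problems in [19].

(ii) *Random walks.* For linear averaging on finite graphs, the spectrum of ADMM was related to that of a random walk in [18]. The generating functions we use are standard [20].

(iii) *Memory kernels.* Theorem 4.2 is modeled on Halpern's anchoring [14] and on Volterra equations with completely positive kernels [15].

### 1.3 Notations and assumptions

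We follow [22] for monotone operator theory. The set $V$ is a locally finite tree with root $0$ and at least one edge. A node $i$ has level $|i|$ and parent $i^-$. The symbol $\sum_c$ denotes the sum over the children of the node under consideration, and $j\succeq i$ means that $j$ is $i$ or a descendant of $i$.

The edge $(i^-,i)$ has a scalar weight $M_i>0$. We set $M_0=0$, omit all terms carrying this factor, and write

$$S_i=M_i+\sum_cM_c,\qquad E_R(z)=\sum_{1\le|i|\le R}M_i\|z_i\|^2\quad(0\le R\le\infty).$$

The sum in (1.1) is the operator $\mathbf A$ defined as follows. We write $g\in\mathbf Aq$ if there is an absolutely summable family $a_i^\star\in A_iq$ with sum $g$ whose tails $t_i=\sum_{j\succeq i}a_j^\star$ satisfy

$$\mathcal E:=\sum_{i\ne0}\|t_i\|^2/M_i<\infty .$$

We call $(a_i^\star)$ a *certificate* of energy $\mathcal E$. If only finitely many $A_i$ are nonzero, then $\mathbf A$ is the usual sum.

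The following condition is imposed only where stated.

**Assumption 1 (small tails).** There are $N_0\in\mathbb N$ and numbers $G_i$ such that $\|a\|\le G_i$ whenever $|i|>N_0$ and $a\in\operatorname{ran}A_i$. Moreover, with $\Gamma_i=\sum_{j\succeq i}G_j$,

$$\delta_N^2:=\sum_{|i|>N}\Gamma_i^2/M_i<\infty\qquad(N\ge N_0).$$

For example, finitely many operators may be arbitrary, and the others subdifferentials of Lipschitz functions whose constants decay fast enough.

Throughout, $\lambda=1-s$, and $s\in(0,1)$ unless $\lambda$ is used as the variable of a power series. The generating series and the *Abel mean* of a sequence $(b^k)_{k\ge0}$ are

$$\hat b=\sum_k\lambda^kb^k,\qquad \tilde b=s\hat b .$$

Limits in $s$ are taken as $s\downarrow0$.

We use three classical facts about the unit disc $\mathbb D$.

- *Carathéodory–Toeplitz.* Let $c_k$ be real, and suppose $\sum_{0\le l\le k\le n}c_{k-l}\xi_k\xi_l\ge0$ for all finite real sequences $\xi$. Then $\sum_kc_k\lambda^k$ converges on $\mathbb D$ and has nonnegative real part.
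- *Harnack.* A positive harmonic function $h$ on $\mathbb D$ satisfies
$$\frac{h(\zeta)}{h(\zeta')}\le\frac{4|1-\zeta\overline{\zeta'}|^2}{(1-|\zeta|^2)(1-|\zeta'|^2)}.$$
- *Lindelöf.* If a bounded holomorphic function on $\mathbb D$ has a radial limit at $1$, it has the same limit within each region $|1-\zeta|\le C(1-|\zeta|)$.

## 2. Algorithmic prototype

### 2.1 Splitting strategy

We study the pure resolvent scheme of [1, Sect. 5.2] with scalar weights and relaxation parameter $1$. Given $x\in\mathcal H$, set $z_i^0=x$ for all $i\neq0$ and iterate

$$\left\lfloor\begin{aligned}
u_i^k&=(A_i+S_iI)^{-1}\Big(M_i(2u_{i^-}^k-z_i^k)+\sum_cM_cz_c^k\Big),\\
z_i^{k+1}&=z_i^k+u_i^k-u_{i^-}^k\qquad(i\ne0).
\end{aligned}\right. \tag{2.1}$$

**Fact 1.** *The iterate $u_0^n$ is computed with finitely many resolvents, all of level at most $n$.*

*Proof.* At stage $n$, compute $u_i^{n-|i|}$ for $|i|=n,n-1,\dots,0$. With $k=n-|i|$, the vectors $u_{i^-}^k$ and $z_i^k$ are known from earlier stages. The vector $z_c^k$ equals $x$ if $k=0$. Otherwise it needs $u_c^{k-1}$, which was computed earlier in the same stage. ∎

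Thus stage $n$ activates one new level and evaluates each active resolvent once.

It is convenient to isolate the linear part of (2.1). A *trajectory* is any family $X=(u_i^k,z_i^k,a_i^k)$ satisfying

$$a_i^k=M_i(2u_{i^-}^k-z_i^k)+\sum_cM_cz_c^k-S_iu_i^k,\qquad z_i^{k+1}=z_i^k+u_i^k-u_{i^-}^k. \tag{2.2}$$

Trajectories form a vector space. Given $z^0$, one may prescribe either $u_i$ or $a_i$ at each node, and (2.2) determines everything else. A trajectory is *admissible* if $a_i^k\in A_iu_i^k$ for all $i,k$, and it *starts from rest* if $z^0=0$. The iterates (2.1) form the admissible trajectory with $z^0\equiv x$.

### 2.2 Fixed point encoding

Define the *flow* $\varphi_i^k=M_i(u_{i^-}^k-z_i^k)$, with $\varphi_0^k=0$. Then (2.2) gives

$$a_i^k=\varphi_i^k-M_i(u_i^k-u_{i^-}^k)-\sum_c\varphi_c^k. \tag{2.3}$$

Hence every point $q$ and every family $(\varphi_i)_{i\ne0}$ define a *stationary* trajectory

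$$u_i=q,\qquad z_i=q-\varphi_i/M_i,\qquad a_i=\varphi_i-\sum_c\varphi_c. \tag{2.4}$$

It satisfies $\sum_{|i|\le R}a_i=-\sum_{|i|=R+1}\varphi_i$. On a finite tree the right side eventually vanishes, which is why fixed points encode solutions in [1]. On an infinite tree, flow can escape to infinity, and the amount that escapes is selected by the dynamics.

### 2.3 Underlying random walk

Let $P(i,i^-)=M_i/S_i$ and $P(i,c)=M_c/S_i$. Then $P$ is a self-adjoint contraction on $\ell^2(V,S)$, and $\mathcal R_n=\sum_{m\le n}P^{2m}(0,0)$. With $\rho=\sqrt{1-s^2}$, define

$$\gamma(s)=\frac s{S_0}\sum_{m\ge0}\rho^{2m}P^{2m}(0,0),\qquad D_s(\psi)=\sum_{i\ne0}M_i\big(\|\psi_i-\rho\psi_{i^-}\|^2+s^2\|\psi_{i^-}\|^2\big).$$

**Fact 2.** *The limit (1.2) exists if and only if $\lim_{s\downarrow0}\gamma(s)$ exists in $[0,\infty]$, and the two are then equal. Moreover,*

$$\frac s{\gamma(s)}=\min\{D_s(\psi):\ \psi\in\mathbb R^V,\ \psi_0=1\}. \tag{2.5}$$

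*Proof.* Karamata's theorem [21, Sect. XIII.5] states that, for $c_m\ge0$ and $0<C<\infty$,

$$\sum_mc_mt^m\sim C(1-t)^{-1/2}\ \ (t\uparrow1)\quad\Longleftrightarrow\quad\sum_{m\le n}c_m\sim2C\sqrt{n/\pi}.$$

This settles positive finite limits. By the spectral theorem, $P^{2m}(0,0)$ is nonincreasing. Hence $\sum_m(1-1/n)^mP^{2m}(0,0)$ and $\mathcal R_n$ are comparable for $n\ge2$, which settles the limits $0$ and $\infty$.

If $D_s(\psi)<\infty$, then $\psi\in\ell^2(V,S)$ and $D_s(\psi)=\langle\psi|(I-\rho P)\psi\rangle$. By Cauchy–Schwarz, the minimum in (2.5) is $S_0/(I-\rho P)^{-1}(0,0)$. This equals $s/\gamma(s)$, because returns to the root take an even number of steps. ∎

For $i\neq0$, let $\tau_i$ be the time at which the walk started at $i$ first reaches $i^-$. It is odd when finite. Define

$$\Phi_i=\mathbb E\big[(1-s^2)^{(\tau_i+1)/2};\ \tau_i<\infty\big],\qquad Y_i=\frac{M_i(1-\Phi_i)}s,\qquad Y=\sum_{|i|=1}Y_i,$$

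and let $H_0=1$, $H_i=H_{i^-}\Phi_i/(1+s)$.

We regard these as functions of $\lambda$. Since $1-s^2=\lambda(2-\lambda)$, they are holomorphic on the open set $\Omega=\{\lambda\in\mathbb D:|\lambda(2-\lambda)|<1\}$, which contains $[0,1)$. On $\Omega$ we have $|H_i|\le1$, and $H_i$ is divisible by $\lambda^{|i|}$.

**Lemma 2.1.** *We have $Y=1/\gamma(s)$. Every trajectory starting from rest satisfies, as formal power series,*

$$Y\hat u_0=-\sum_iH_i\hat a_i. \tag{2.6}$$

*Furthermore, for $i\ne0$,*

$$Y_i=M_i\,\frac{M_is+\sum_cY_c}{M_i+s\sum_cY_c}. \tag{2.7}$$

*Proof.* Conditioning on the first step gives

$$S_i\Phi_i=(1-s^2)M_i+\Phi_i\sum_cM_c\Phi_c,$$

which rearranges to (2.7). The first return to the root has generating function $\sum_{|i|=1}M_i\Phi_i/S_0=1-sY/S_0$. The renewal identity then gives $\gamma(s)=1/Y$.

Starting from rest, $s\hat z_i=\lambda(\hat u_i-\hat u_{i^-})$. Substitution in (2.2) yields

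$$s\hat a_i=(1+s)M_i\hat u_{i^-}+(1-s)\sum_cM_c\hat u_c-S_i\hat u_i .$$

Multiply by $H_i$ and sum over $i$. The coefficient of $\hat u_i$ is

$$(1+s)\sum_cM_cH_c+(1-s)M_iH_{i^-}-S_iH_i .$$

It vanishes for $i\ne0$ by the first-step relation, and it equals $-sY$ at the root. ∎

The *branch at $i$* is the tree $\{i^-\}\cup\{j:j\succeq i\}$, rooted at $i^-$. Its function $Y$ is $Y_i$. A trajectory restricts to a trajectory on this branch, whose $a$-component at the new root is $-\varphi_i$.

### 2.4 Typical tree structures

We call the tree *balanced* if $M_i=\sum_cM_c$ for all $i\ne0$, and *sublinear* if $\sum_{|i|\le R}M_i=o(R)$.

**Proposition 2.2.**

(i) *A balanced tree has $\gamma(s)\equiv1/S_0$. A sublinear tree has $\gamma=\infty$.*

(ii) *An infinite tree with all weights at least $M$ has $\gamma(s)\le1/M$.*

(iii) *The path with weights $M_n=n^{-\alpha}$ has $\gamma=\infty$, $1$ or $0$ according as $\alpha>0$, $\alpha=0$ or $\alpha<0$.*

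(iv) *The path with one leaf attached to each node, and all weights $1$, has $\gamma=1/\sqrt2$.*

(v) *The path with $M_{2n-1}=n^{-2}$ and $M_{2n}=n$ has $\gamma=\infty$, although its total weight grows quadratically.*

*Proof.* (i) On a balanced tree, apply (2.6) to the scalar trajectory $u\equiv1$, $z\equiv0$. Its only nonzero $a$-component is $a_0=-S_0$, so $Y=S_0$. On a sublinear tree, take $\psi_i=\lambda^{|i|/2}$ in (2.5). This gives $Y\le2s\sum_i\lambda^{|i|-1}M_i\to0$.

(ii) The tree contains a ray from the root, and $D_s$ increases with the weights. Compare with the balanced path of weight $M$.

(iii) The cases $\alpha\ge0$ follow from (i). If $\alpha<0$, then $Y_n\ge M_n$ by (ii). The right side of (2.7) increases with $\sum_cY_c$ and tends to it as $s\downarrow0$. Hence $\liminf Y\ge M_n$ for every $n$.

(iv) Leaves have $Y_i=s$. All edges of the path have the same value $y>0$, and (2.7) gives $y^2+sy=2$.

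(v) Take $\psi$ constant across the even edges, and let it fall from $1$ to $0$ in equal steps across the odd edges with $R<n\le2R$. Then $D_s(\psi)=O(R^{-3}+s^2R^2)$. Choosing $R=\lceil s^{-2/5}\rceil$ gives $Y=O(s^{1/5})$. ∎

## 3. Convergence analysis

Everything rests on an energy identity over backward cones. The longer proofs are collected in the appendices.

### 3.1 Basic ingredients

For a trajectory $X$, define

$$d_i^k=M_i\|u_i^k-u_{i^-}^k\|^2,\qquad e_i^k=M_i\big(\|u_{i^-}^k\|^2+\|z_i^k-u_{i^-}^k\|^2\big),$$

$$W_n(X)=\sum_{k+|i|\le n}d_i^k+\sum_{k+|i|=n+1}e_i^k .$$

**Lemma 3.1.** *Every trajectory satisfies*

$$E_{R+1}(z^k)=E_R(z^{k+1})+E_R(z^{k+1}-z^k)+\sum_{|i|=R+1}e_i^k+2\sum_{|i|\le R}\langle a_i^k|u_i^k\rangle, \tag{3.1}$$

$$W_n(X)=E_{n+1}(z^0)-2\sum_{k+|i|\le n}\langle a_i^k|u_i^k\rangle. \tag{3.2}$$

*Proof.* By (2.2), $a_i^k=M_i(u_{i^-}^k-z_i^{k+1})+\sum_cM_c(z_c^k-u_i^k)$. Using $z_i^k-u_{i^-}^k=z_i^{k+1}-u_i^k$ and expanding squares gives

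$$2\langle a_i^k|u_i^k\rangle=\big(e_i^k-d_i^k-M_i\|z_i^{k+1}\|^2\big)+\sum_c\big(M_c\|z_c^k\|^2-e_c^k\big).$$

Summing over $|i|\le R$ proves (3.1). Summing (3.1) with $R=n-k$ over $0\le k\le n$ proves (3.2). ∎

For the difference of two admissible trajectories, all inner products in Lemma 3.1 are nonnegative.

**Corollary 3.2.** *The iterates satisfy $E_R(z^{k+2}-z^{k+1})\le E_{R+1}(z^{k+1}-z^k)$, and hence*

$$(k+1)E_R(z^{k+1}-z^k)\le\sum_{l+|i|\le R+k}d_i^l. \tag{3.3}$$

*If $X^\star$ is stationary and admissible, then*

$$E_R(z^k-z^\star)\le E_{R+k}(z^0-z^\star),\qquad E_R(z^{k+1}-z^k)\le\frac{E_{R+k+1}(z^0-z^\star)}{k+1}. \tag{3.4}$$

*Proof.* For the first claim, apply (3.1) to the difference between the iterates and their time shift. For (3.4), apply (3.1) and (3.2) to $X-X^\star$, which has the same $d_i^k$ as $X$, and use (3.3). ∎

We also need the discounted energy

$$Q_s(X)=s^2\sum_n\lambda^nW_n(X)=\sum_i\lambda^{|i|}\tilde d_i+s\sum_i\lambda^{|i|-1}\tilde e_i .$$

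Its square root satisfies the triangle inequality. If $X$ starts from rest, (3.2) gives

$$Q_s(X)=-2s\sum_{k,i}\lambda^{k+|i|}\langle a_i^k|u_i^k\rangle, \tag{3.5}$$

whenever this series converges absolutely.

**Lemma 3.3.** *Let $Q_s=Q_s(X)<\infty$ and $s\le\frac12$. There are constants $C_i$, depending only on the weighted tree, such that*

$$s\sum_k\lambda^k\big(\|z_i^k\|^2+\|a_i^k\|^2\big)\le\frac{C_iQ_s}s,\qquad \lambda(\tilde u_i-\tilde u_{i^-})=s(\tilde z_i-z_i^0). \tag{3.6}$$

*At the root, the terms involving $z_0$ and the second relation are omitted. If $X$ starts from rest, then*

$$\|\tilde u_0\|^2\le2\gamma(s)\,Q_s. \tag{3.7}$$

**Lemma 3.4.** *Each $Y_i$ extends holomorphically to $\mathbb D$ with positive real part. If $Y$ stays bounded as $s\downarrow0$, then so does each $Y_i$, and for each fixed $N$ and $i$,*

$$\sum_{|j|=N+1}Y_j=Y+O(s),\qquad H_i=1+O(s). \tag{3.8}$$

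*Proof.* On the branch at $i$, start from rest, prescribe any real sequence $u_{i^-}^k$, and put $a_j=0$ for all $j\succeq i$. Then (2.6) reads $\hat\varphi_i=Y_i\hat u_{i^-}$, and (3.2) gives $\sum_{k\le n}\varphi_i^ku_{i^-}^k\ge0$. The Carathéodory–Toeplitz theorem applies. The real part is strictly positive because $Y_i=M_i$ at $\lambda=0$.

Inverting (2.7) gives $\sum_cY_c=M_i(Y_i-M_is)/(M_i-sY_i)$. This equals $Y_i+O(s)$ when $Y_i$ is bounded. Induction on the level, together with $\Phi_i=1-sY_i/M_i$, proves (3.8). ∎

In the next two lemmas, Assumption 1 holds, $x=0$, and $Q_s$ is the discounted energy of the iterates.

**Lemma 3.5.** *The energy $Q_s$ is finite. For each $i$, the iterates grow at most linearly in $k$, and (2.6) holds for all $\lambda\in(0,1)$. Let $(a_i^\star)$ certify $g\in\mathbf Aq$, and put*

$$\Delta_s=s\sum_{k,i}\lambda^{k+|i|}\langle a_i^k-a_i^\star|u_i^k-q\rangle\ge0 .$$

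*If $q=0$, or if $Y$ stays bounded as $s\downarrow0$, then*

$$\Delta_s+\tfrac12Q_s=Y\langle\tilde u_0|q\rangle+\langle g|q-\tilde u_0\rangle+o(1)\big(1+\sqrt{Q_s}\big). \tag{3.9}$$

To identify the limit we must improve the constant $2$ in (3.7) to $\frac12$. This is the main technical step.

**Lemma 3.6.** *If $0<\gamma<\infty$ and $Q_s$ stays bounded as $s\downarrow0$, then $\|\tilde u_0\|^2\le\frac\gamma2Q_s+o(1)$.*

### 3.2 Convergence results

We first allow an arbitrary tree with arbitrary weights.

**Theorem 3.7.** *Under Assumption 1, the iterates (2.1) have the following properties.*

(i) *If $\gamma\in[0,\infty)$ and $x\in p+\gamma\mathbf Ap$, then $\tilde u_i\to p$ in norm for every $i$.*

(ii) *Let $\gamma=\infty$ and $0\in\mathbf Aq$. Then $u_i^k-u_0^k\to0$ for every $i$. If $\mathbf A$ is maximally monotone, every weak sequential cluster point of $\tilde u_0$ solves (1.1). If some $A_j$ is strongly monotone, then*

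$$\frac1n\sum_{k<n}\|u_i^k-q\|^2\to0\qquad\text{for every } i.$$

(iii) *If $A_0=I$ and all other $A_i$ vanish, then $\tilde u_0=x/(1+\gamma(s))$. Hence, for $x\ne0$, the Abel means converge only if $\gamma$ exists, and they converge to the solution only if $\gamma=\infty$.*

*Proof.* For (i) and (ii), translate so that $x=0$.

(i) Suppose first that $\gamma=0$, so that $p=0$. Take $q=0$ in (3.9). By (3.7),

$$\tfrac12Q_s\le\|g\|\sqrt{2\gamma(s)Q_s}+o(1)\big(1+\sqrt{Q_s}\big).$$

Thus $Q_s\to0$, and $\tilde u_0\to0$.

Now let $0<\gamma<\infty$. Take $q=p$ and $g=-p/\gamma$ in (3.9). By (3.7), both $Q_s$ and $\tilde u_0$ are bounded. Lemma 3.6 then gives

$$\|\tilde u_0\|^2\le\tfrac\gamma2Q_s+o(1)\le2\langle\tilde u_0|p\rangle-\|p\|^2+o(1),$$

that is, $\tilde u_0\to p$. In both cases (3.6) extends the conclusion to every node.

(ii) Here $Y\to0$, and $Y\|\tilde u_0\|\le\sqrt{2YQ_s}$ by (3.7). Taking $g=0$ in (3.9) gives $Q_s\to0$ and $\Delta_s\to0$. With $s=1/(k+1)$, inequality (3.3) yields

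$$E_R(z^{k+1}-z^k)\le\lambda^{-R-k}Q_s\to0 .$$

This proves $u_i^k-u_0^k\to0$.

For any $g'\in\mathbf Aq'$, (3.9) now gives $\liminf\langle g'|q'-\tilde u_0\rangle\ge0$. If $\mathbf A$ is maximal, every weak sequential cluster point is therefore a zero of $\mathbf A$.

If $A_j$ is strongly monotone, then $\Delta_s\to0$ implies $s\sum_k\lambda^k\|u_j^k-q\|^2\to0$. Taking $s=1/n$ gives the last claim for $j$, and hence for all nodes.

(iii) After subtracting $x$, (2.6) reads $Y(\tilde u_0-x)=-\tilde u_0$. ∎

Convergence of the iterates, or of their arithmetic means, implies convergence of the Abel means. So (iii) obstructs those modes of convergence as well. In particular, by Proposition 2.2(ii), *equal weights fail to solve (1.1) on every infinite tree, even for the equation $u=0$.*

On two natural classes of trees, Assumption 1 and the averaging can both be dropped.

**Theorem 3.8.** *Let the $A_i$ be arbitrary maximally monotone operators.*

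(i) *Suppose $\sum_iM_i<\infty$ and $\operatorname{zer}\mathbf A\ne\varnothing$. Then there is $\bar u\in\operatorname{zer}\mathbf A$ such that $u_i^k\rightharpoonup\bar u$ for every $i$. Moreover, $E_\infty(z^{k+1}-z^k)=o(1/k)$.*

(ii) *Suppose the tree is balanced, so that $\gamma=1/S_0$. Let $(x-p)/\gamma\in\mathbf Ap$ have a certificate of energy $\mathcal E$. Then $u_i^k\to p$ in norm for every $i$, and*

$$\|u_0^n-p\|^2\le4\gamma\,\mathcal E\sqrt{2/n}\qquad(n\ge1). \tag{3.10}$$

**Remark 1.** By Fact 1, the bound (3.10) also applies to the finite sequential scheme of [1] with equal weights, for every $n$ smaller than the depth of the path. If $\mathcal E$ is moderate and the path is long, that scheme first settles near the resolvent of the sum. It moves on toward a zero only later.

## 4. Applications

### 4.1 Convex minimization without qualification

Let $f_i:\mathcal H\to[0,\infty]$ be lower semicontinuous and convex. Suppose that $F=\sum_if_i$ is finite somewhere, and take $A_i=\partial f_i$. We assume neither a subdifferential sum rule nor the existence of a certificate.

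**Theorem 4.1.**

(i) *On a sublinear tree, every weak sequential cluster point of $\tilde u_0$ minimizes $F$. If some $f_i$ is coercive, then $\tilde u_0$ is bounded as $s\downarrow0$.*

(ii) *On a balanced tree, $\tilde u_0\to\operatorname{prox}_{\gamma F}x$ in norm.*

*Proof.* We compare the iterates $X$ with a stationary trajectory $X^\star$ at a point $q$, whose only nonzero $a$-component is $a_0^\star=g$.

- In (i), take any $q\in\operatorname{dom}F$, with $z^\star\equiv q$ and $g=0$.
- In (ii), take $q=\operatorname{prox}_{\gamma F}x$, with $z^\star\equiv x$ and $g=(x-q)/\gamma\in\partial F(q)$.

Write $W_n$ and $Q_s$ for the energies of $X-X^\star$. By (3.2) and the subgradient inequality,

$$W_n+2\sum_{k+|i|\le n}f_i(u_i^k)\le E_{n+1}(z^0-z^\star)+2(n+1)F(q)+2\sum_{k\le n}\langle g|u_0^k-q\rangle .$$

Since $S_0\|u_0^k-q\|^2\le W_k$, this shows that $W_n=O(n^2)$. Multiply by $s^2\lambda^n/2$, sum over $n$, and use Jensen's inequality. We obtain

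$$\tfrac12Q_s+\sum_i\lambda^{|i|}f_i(\tilde u_i)\le F(q)+\langle g|\tilde u_0-q\rangle+o(1). \tag{4.1}$$

Thus $Q_s$ is bounded: in (i) because $g=0$, and in (ii) by (3.7). By (3.6), $\tilde u_i-\tilde u_0\to0$ for each $i$.

Suppose $\tilde u_0\rightharpoonup\bar u$ along a sequence $s\downarrow0$. Keep finitely many of the nonnegative terms in (4.1), use weak lower semicontinuity, and then let their number grow. Along that sequence,

$$\tfrac12\limsup Q_s+F(\bar u)\le F(q)+\langle g|\bar u-q\rangle .$$

In (i), this gives $F(\bar u)\le F(q)$ for every $q\in\operatorname{dom}F$. The boundedness claim follows from (4.1).

In (ii), the right side is at most $F(\bar u)$, so $Q_s\to0$ along the sequence. By (3.7), $\tilde u_0$ is bounded and converges in norm to $q$ along every such sequence. Hence $\tilde u_0\to q$. ∎

For example, the path with weights $n^{-1/2}$ serves every such $F$ in (i). The path with equal weights computes the projection onto any nonempty countable intersection of closed convex sets.

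### 4.2 A strongly convergent extension of Douglas–Rachford splitting

A node with $A_i=0$ is called *virtual* in [1, Sect. 5.3], where one such node is used to recover the Chambolle–Pock method. Infinitely many virtual nodes can change the mode of convergence.

**Theorem 4.2.** *Let $V_0$ be a finite weighted rooted tree. Suppose that $\mathbf A=\sum_{i\in V_0}A_i$ is maximally monotone and has a zero. Attach to the root an infinite ray of virtual nodes with weights $1,\frac12,\frac13,\dots$. Then, for every $i\in V_0$, the iterates $u_i^k$ of (2.1) converge in norm to the projection of $x$ onto $\operatorname{zer}\mathbf A$.*

The ray requires only linear operations, although their number grows with $k$. Halpern's iteration [14] obtains norm convergence with less memory by varying its coefficients. Here all coefficients are fixed, and the effect comes from the tree alone.

## 5. Further discussions

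Three questions remain open.

First, Theorem 3.7 covers all trees but assumes small tails, whereas Theorem 3.8 covers all operators but only special trees. We do not know which trees solve (1.1) for every family of operators.

Second, Theorem 3.7 concerns averages. It would be useful to characterize the trees on which the iterates themselves converge, and those on which they converge in norm to the nearest solution.

Finally, we treated only scalar weights and the unrelaxed pure resolvent scheme. With the operator-valued metrics of [1], one may expect $\gamma$ to become an operator. The dual variables and cocoercive terms of [1] also remain to be incorporated.

## Appendix A. Proof of Lemma 3.3

The first part of (3.6) follows from $M_i\|z_i^k\|^2\le2e_i^k$, from $\|\varphi_i^k\|^2\le M_ie_i^k$, and from (2.3). The second part is the Abel mean of the $z$-update.

If $X$ starts from rest, (3.6) gives

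$$s(\tilde z_i-\tilde u_{i^-})=\lambda\tilde u_i-\tilde u_{i^-}. \tag{A.1}$$

Put $\psi_i=\lambda^{|i|/2}\tilde u_i$. By Jensen's inequality,

$$\begin{aligned}
sQ_s&\ge\sum_{i\neq0}\lambda^{|i|-1}M_i\Big(s\lambda\|\tilde u_i-\tilde u_{i^-}\|^2+s^2\|\tilde u_{i^-}\|^2+\|\lambda\tilde u_i-\tilde u_{i^-}\|^2\Big)\\
&=\sum_{i\neq0}M_i\Big(\|\psi_i-\rho\sqrt{1+s}\,\psi_{i^-}\|^2+(1+s)s^2\|\psi_{i^-}\|^2\Big).
\end{aligned}$$

Since $0\le\rho(\sqrt{1+s}-1)\le s/2$, the last sum is at least $\frac12D_s(\psi)$. Applying (2.5) to the component of $\psi$ along $\psi_0=\tilde u_0$ gives $D_s(\psi)\ge s\|\tilde u_0\|^2/\gamma(s)$. This proves (3.7). ∎

## Appendix B. Proof of Lemma 3.5

*Step 1: growth.* Expand each $u_i^k$ along its ancestral line and use Cauchy–Schwarz. For any trajectory and $R\ge N\ge N_0$,

$$\sum_{N<|i|\le R}G_i\|u_i^k\|\le\sum_{|j|=N+1}\Gamma_j\|u_{j^-}^k\|+\delta_N\Big(\sum_{|i|\le R}d_i^k\Big)^{1/2}. \tag{B.1}$$

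For the iterates, (3.1) at $k=0$ and (B.1) give $E_R(z^1)\le C+\delta_{N_0}\sqrt{E_R(z^1)}$, with $C$ independent of $R$. So $E_\infty(z^1)<\infty$. By Corollary 3.2,

$$E_\infty(z^{k+1}-z^k)\le E_\infty(z^1)\qquad\text{for all }k.$$

Hence each $z_i^k$ grows at most linearly in $k$. The same holds for $u_i^k$ and $a_i^k$, because resolvents are Lipschitz. By (B.1),

$$\sum_i\big(\|a_i^k\|+\|a_i^\star\|\big)\|u_i^k\|=O(k^2).$$

Thus (3.5) and the series defining $\Delta_s$ converge absolutely. The right side of (2.6) converges locally uniformly on $\Omega$, so (2.6) holds on $[0,1)$ by analytic continuation.

*Step 2: expansion.* By (3.5),

$$\Delta_s+\tfrac12Q_s=-\Big\langle\sum_i\lambda^{|i|}\tilde a_i\,\Big|\,q\Big\rangle-\sum_i\lambda^{|i|}\langle a_i^\star|\tilde u_i\rangle+\Big\langle\sum_i\lambda^{|i|}a_i^\star\,\Big|\,q\Big\rangle. \tag{B.2}$$

The last term tends to $\langle g|q\rangle$.

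For the middle term, use $a_i^\star=t_i-\sum_ct_c$, $t_0=g$ and (A.1):

$$\sum_i\lambda^{|i|}\langle a_i^\star|\tilde u_i\rangle=\langle g|\tilde u_0\rangle+s\sum_{i\ne0}\lambda^{|i|-1}\langle t_i|\tilde z_i-\tilde u_{i^-}\rangle .$$

The rearrangement is absolutely convergent because $\mathcal E$ and $Q_s$ are finite. By Cauchy–Schwarz, the final term has modulus at most $\sqrt{s\mathcal EQ_s}$.

*Step 3: the first term.* It vanishes if $q=0$. Otherwise $Y$ is bounded, and (2.6) gives

$$\sum_i\lambda^{|i|}\tilde a_i=-Y\tilde u_0+\sum_i(\lambda^{|i|}-H_i)\tilde a_i .$$

For each fixed $i$, we have $\lambda^{|i|}-H_i=O(s)$ by (3.8). By (3.6), the finitely many terms with $|i|\le N_0$ contribute $O(\sqrt{sQ_s})$. The other terms are dominated by the summable family $(G_i)$, so they contribute $o(1)$. Substitution in (B.2) proves (3.9). ∎

## Appendix C. Proof of Lemma 3.6

Fix $N\ge N_0$. Below, $j$ ranges over the nodes of level $N+1$, and constants may depend on $N$.

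*Step 1: removing the tail.* Let $X''$ be the trajectory from rest with $u''_i=0$ for $|i|\le N$ and $a''_i=a_i$ for $|i|>N$. By (3.2) and (B.1),

$$W_n(X'')\le2\delta_N\sqrt{(n+1)W_n(X'')}.$$

Hence $W_n(X'')\le4\delta_N^2(n+1)$ and $Q_s(X'')\le4\delta_N^2$.

The trajectory $X'=X-X''$ has $u'_i=u_i$ for $|i|\le N$ and $a'_i=0$ for $|i|>N$. It satisfies

$$\sqrt{Q_s(X')}\le\sqrt{Q_s}+2\delta_N. \tag{C.1}$$

On the branch at $j$, (2.6) gives $\hat\varphi'_j=Y_j\hat u_{j^-}$. Keeping only these branches in $Q_s(X')$ and applying (3.5) to each, we obtain

$$Q_s(X')\ge2\lambda^N\sum_js\sum_k\lambda^k\big\langle(\varphi'_j)^k\big|u_{j^-}^k\big\rangle. \tag{C.2}$$

*Step 2: passing to a circle.* Complexify $\mathcal H$, and evaluate the generating functions at $\zeta=\sqrt\lambda\,e^{\mathrm i\vartheta}$, $|\vartheta|\le\pi$. Let $\mathbb E$ denote integration against

$$d\mathbb P=\frac s{|1-\zeta|^2}\,\frac{d\vartheta}{2\pi},$$

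which is the harmonic measure of this circle seen from the interior point $\lambda$. Put

$$m(\zeta)=(1-\zeta)\hat u_0(\zeta),\qquad m_j(\zeta)=(1-\zeta)\hat u_{j^-}(\zeta),\qquad \kappa=|1-\zeta|^2/s^2 .$$

Note that $m(\lambda)=\tilde u_0$. By Parseval's identity, (C.2) becomes

$$Q_s(X')\ge2\lambda^N\,\mathbb E\sum_j\operatorname{Re}Y_j(\zeta)\,\|m_j\|^2. \tag{C.3}$$

On the circle, $1-|\zeta|^2=s$, $\kappa\ge\frac14$ and $|1-\lambda\zeta|\le3|1-\zeta|$. Harnack's inequality therefore gives

$$\frac{Y_j(\lambda)}{36\kappa}\le\operatorname{Re}Y_j(\zeta)\le36\kappa\,Y_j(\lambda). \tag{C.4}$$

For $s\le\frac12$, the quantity $|1-\zeta|^2$ is comparable to $s^2+\vartheta^2$. Hence, uniformly in $s$,

$$\mathbb P(\kappa>T)\le CT^{-1/2}. \tag{C.5}$$

*Step 3: merging the branches.* Let $\xi_j^k$ be the sum of $z_i^k$ over the edges between $0$ and $j^-$. The $z$-update gives $m_j-m=(1-\zeta)^2\hat\xi_j/\zeta$. By Parseval's identity, (3.6) and the boundedness of $Q_s$,

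$$\mathbb E\big[\kappa^{-1}\|m_j-m\|^2\big]=\frac{s^3}\lambda\sum_k\lambda^k\|\xi_j^k\|^2=O(s).$$

Introduce the cutoff $\chi=\min\{1,s^{-1/4}/\kappa\}^2$. By (C.4) and Lemma 3.4, $\chi\operatorname{Re}Y_j\le Cs^{-1/2}/\kappa$. Therefore

$$\mathbb E\big[\chi\operatorname{Re}Y_j\,\|m_j-m\|^2\big]=O(s^{1/2}).$$

Put $\omega=\chi\sum_j\operatorname{Re}Y_j$. Since $\chi\le1$, the triangle inequality and (C.3) yield

$$\sqrt{Q_s(X')}\ge\sqrt{2\lambda^N\,\mathbb E\big[\omega\|m\|^2\big]}-o(1). \tag{C.6}$$

*Step 4: a geometric mean.* The function $\log\|m\|$ is subharmonic. Jensen's inequality, used as in Szegő's theorem, gives

$$\mathbb E\big[\omega\|m\|^2\big]\ge\exp(\mathbb E\log\omega)\,\|\tilde u_0\|^2 .$$

By (3.8), $\sum_jY_j(\lambda)\to1/\gamma$. Apply Lindelöf's theorem to $1/(1+\sum_jY_j)$. It shows that $\omega\to1/\gamma$ uniformly on $\{\kappa\le T\}$, for each fixed $T$.

By (C.4), $|\log\omega|\le C+3|\log\kappa|$. This bound is uniformly integrable by (C.5) and $\kappa\ge\frac14$. Hence $\mathbb E\log\omega\to\log(1/\gamma)$.

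The vectors $\tilde u_0$ are bounded by (3.7). Combining (C.1) and (C.6), we find

$$\limsup_{s\downarrow0}\Big(\sqrt{2/\gamma}\,\|\tilde u_0\|-\sqrt{Q_s}\Big)\le2\delta_N .$$

Letting $N\to\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 3.8

(i) Take a certificate for $0\in\mathbf Aq$, and put $\varphi_i=t_i$ in (2.4). This gives an admissible stationary trajectory with $E_\infty(z^\star)<\infty$.

Let $R\to\infty$ in (3.1), applied to differences of admissible trajectories. We see that $z^k\mapsto z^{k+1}$ is a firmly nonexpansive self-map of the Hilbert space $\{z:E_\infty(z)<\infty\}$, with fixed point $z^\star$. Hence $z^k$ converges weakly to some $\bar z$ [22, Chap. 5]. The sequence $E_\infty(z^{k+1}-z^k)$ is nonincreasing and summable, so it is $o(1/k)$.

It remains to treat $u_i^k$, in the spirit of [13]. For each $i$, the sequences $u_i^k$ and $a_i^k$ are bounded, and $u_i^k-u_0^k\to0$. Suppose $u_0^k\rightharpoonup\bar u$ along a subsequence. By (2.3), along that subsequence,

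$$a_i^k\rightharpoonup\bar a_i:=\bar t_i-\sum_c\bar t_c,\qquad\text{where }\bar t_i=M_i(\bar u-\bar z_i),\quad\bar t_0=0 .$$

The series $\sum_{i\neq0}\|\bar t_i\|^2/M_i$ converges. By Cauchy–Schwarz, so does $\sum_i\|\bar t_i\|$. Thus $(\bar a_i)$ is absolutely summable, with sum $0$ and tails $\bar t_i$.

Let $\mu_R=\sum_{|i|=R+1}M_i$, which tends to $0$. Summing (2.3) gives

$$\limsup_k\Big\|\sum_{|i|\le R}a_i^k\Big\|\le C(\mu_R+\sqrt{\mu_R}),$$

with $C$ independent of $R$.

The Fitzpatrick function $\mathcal F_i$ of $A_i$ is weakly lower semicontinuous. It satisfies $\mathcal F_i(u,a)\ge\langle u|a\rangle$, with equality exactly on the graph of $A_i$ [22, Chap. 20]. Therefore, along the subsequence,

$$\sum_{|i|\le R}\big(\mathcal F_i(\bar u,\bar a_i)-\langle\bar u|\bar a_i\rangle\big)\le\liminf_k\sum_{|i|\le R}\langle a_i^k|u_i^k-\bar u\rangle\le C'(\mu_R+\sqrt{\mu_R}).$$

The terms on the left are nonnegative. Letting $R\to\infty$ shows that $\bar a_i\in A_i\bar u$ for every $i$, so $0\in\mathbf A\bar u$.

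At the root, this inclusion reads $\bar u=(A_0+S_0I)^{-1}\sum_cM_c\bar z_c$. The weak cluster point is therefore unique, which proves (i).

(ii) Take $q=p$ and $\varphi_i=t_i+M_i(p-x)$ for $i\ne0$ in (2.4). Since the tree is balanced and $t_0=S_0(x-p)$, this stationary trajectory $X^\star$ has $a_i=a_i^\star$ for all $i$. It is thus admissible. Moreover, $z_i^\star=x-t_i/M_i$, so $E_\infty(z^0-z^\star)=\mathcal E$.

Fix $n\ge1$ and put $\psi_i=u_i^{n-|i|}-p$ for $|i|\le n$. Applying (3.2) to $X-X^\star$ gives

$$\sum_{1\le|i|\le n+1}M_i\|\psi_{i^-}\|^2\le\mathcal E. \tag{D.1}$$

Next, consider the trajectory of increments $X^{k+1}-X^k$, started at time $k_0=\lfloor n/2\rfloor$. By (3.4), its initial energy is at most $\mathcal E/(k_0+1)\le2\mathcal E/n$. Its term $e_i^k$ is at least

$$M_i\big\|(z_i^{k+1}-z_i^k)-(u_{i^-}^{k+1}-u_{i^-}^k)\big\|^2=M_i\|u_i^k-u_{i^-}^{k+1}\|^2 .$$

Applying (3.2) along $k+|i|=n$ gives

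$$\sum_{1\le|i|\le\lceil n/2\rceil}M_i\|\psi_i-\psi_{i^-}\|^2\le2\mathcal E/n. \tag{D.2}$$

Let $L=\lceil\sqrt{n/2}\,\rceil$. By (D.1), some level $\ell\in\{1,\dots,L\}$ satisfies $\sum_{|i|=\ell}M_i\|\psi_{i^-}\|^2\le\mathcal E/L$.

Descend from the root by choosing each child with probability proportional to its weight. Because the tree is balanced, this random path passes through $i\ne0$ with probability $\gamma M_i$. Expand $\psi_0$ along the path down to level $\ell-1$. By Minkowski's inequality, Cauchy–Schwarz and (D.2),

$$\|\psi_0\|\le\sqrt{\gamma\mathcal E/L}+\sqrt{2(L-1)\gamma\mathcal E/n}\le2\sqrt{\gamma\mathcal E}\,(2/n)^{1/4}.$$

This is (3.10). Convergence at the other nodes follows from (3.4). ∎

## Appendix E. Proof of Theorem 4.2

Translate so that $x=0$, and let $p$ be the projection of $0$ onto $\operatorname{zer}\mathbf A$.

*Step 1: the kernel of the ray.* On a path, recursion (2.7) is invariant under $(M_n,Y_n)\mapsto(1/M_n,1/Y_n)$. It also determines the power series $Y_n$ uniquely among series with positive constant terms. Indeed, the difference of two solutions at level $n$ is divisible by $\lambda$ times their difference at level $n+1$.

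Hence the function $Y$ of the ray with weights $1/n$ equals the function $\gamma(s)$ of the path with weights $n$. The walk on the latter has $P(n,n+1)=\frac{n+1}{2n+1}$ and $P(n,n-1)=\frac n{2n+1}$. These are the recurrence coefficients of the Legendre polynomials, so

$$P^{2m}(0,0)=\tfrac12\int_{-1}^1t^{2m}\,dt=\frac1{2m+1}.$$

Consequently, for the attached ray,

$$\frac Ys=\frac{\operatorname{artanh}\rho}\rho=\int_0^1\frac{2\,dt}{2-\lambda-\lambda t^2}=\sum_ky_k\lambda^k,\qquad y_k=\int_0^1\Big(\frac{1+t^2}2\Big)^kdt .$$

The sequence $y_k$ decreases. Since $t\le\frac{1+t^2}2\le\frac{1+t}2$, it satisfies $\frac1{k+1}\le y_k\le\frac2{k+1}$.

Put $u_0^{-1}=0$. By (2.6), the flow from the root into the ray is

$$\varphi^k=\sum_{l\le k}y_{k-l}(u_0^l-u_0^{l-1})=y_ku_0^k+\sum_{l<k}(y_{k-l-1}-y_{k-l})(u_0^k-u_0^l). \tag{E.1}$$

*Step 2: an energy inequality.* Let $X^\star$ be the stationary trajectory given by a certificate for $0\in\mathbf Ap$. The restriction of the iterates to $V_0$ is a trajectory whose $a$-component at the root is $a_0^k+\varphi^k$. Summing (3.1) on $V_0$ for its difference with $X^\star$ gives

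$$2\sum_{k\le n}\langle\varphi^k|u_0^k-p\rangle\le C_0,$$

with $C_0$ independent of $n$.

Write $\varepsilon_k=\|u_0^k-p\|^2$. We have

$$2\langle u_0^k-u_0^l|u_0^k-p\rangle\ge\varepsilon_k-\varepsilon_l,\qquad 2\langle u_0^k|u_0^k-p\rangle=\varepsilon_k+\|u_0^k\|^2-\|p\|^2 .$$

Insert these in the second form of (E.1) and telescope. We obtain

$$\sum_{k\le n}y_{n-k}\,\varepsilon_k\le C_0+\sum_{k\le n}y_k\big(\|p\|^2-\|u_0^k\|^2\big). \tag{E.2}$$

*Step 3: boundedness.* On the whole tree, $E_R(z^0-z^\star)=O(\log R)$. By (3.4) and the Lipschitz continuity of resolvents, for $i\in V_0$,

$$a_i^k=O(\sqrt{\log k}),\qquad \|u_i^k-u_0^k\|+\|u_0^{k+1}-u_0^k\|=O\big(\sqrt{\log k/k}\big). \tag{E.3}$$

Thus $u_0^k=u_0^n+o(1)$ uniformly for $n-n^{1/4}\le k\le n$. Keeping only these terms on the left of (E.2) gives

$$\tfrac14\log n\,\big(\sqrt{\varepsilon_n}-o(1)\big)_+^2\le C_0+\sum_{k\le n}y_k\big(\|p\|^2-\|u_0^k\|^2\big). \tag{E.4}$$

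The right side is at most $O(\log n)$, so $u_0^n$ is bounded.

*Step 4: the limit.* By (E.3) and the first form of (E.1), $\varphi^k\to0$. Summing (2.3) over $V_0$ then gives $\sum_{i\in V_0}a_i^k\to0$.

Let $(b_i)$ certify any $g\in\mathbf Aq$. By monotonicity and (E.3),

$$0\le\sum_{i\in V_0}\langle a_i^k-b_i|u_i^k-q\rangle=\langle g|q-u_0^k\rangle+o(1).$$

Since $\mathbf A$ is maximal, every weak sequential cluster point of $u_0^k$ lies in $\operatorname{zer}\mathbf A$. Hence $\liminf_k\|u_0^k\|\ge\|p\|$.

The right side of (E.4) is therefore at most $o(\log n)$, and $\varepsilon_n\to0$. By (E.3), $u_i^k\to p$ for every $i\in V_0$. ∎
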